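# Horn's Problem for M-convex Functions on Generalized Polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

An M-convex function on a bounded generalized polymatroid can be minimized greedily on all layers $\{x \mid x(V)=k\}$. The output is a chain of minimizers, together with the slopes of the sequence of minima. We ask what the outputs for two such functions $f$ and $g$ say about the layer minima of $f+g$.

On the unit cube we give a complete answer. The possible slope vectors of $f+g$ are the spectra of $A+B$, where $A$ and $B$ are Hermitian matrices whose eigenvalues are the slopes of $f$ and $g$, and whose eigenflags intersect at least as much as the two chains do.

For two functions on any bounded generalized polymatroid $Q$, the three slope vectors are the spectra of Hermitian matrices $A,B,C$ such that the numbers of positive and negative eigenvalues of $C-A-B$ are bounded by two explicit invariants of $Q$. Neither bound can be lowered for any $Q$. This necessary condition is sufficient for unions of consecutive layers of the cube and for the independent sets of a matroid with two disjoint bases, but not for every $Q$.

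**Keywords:** M-convex function, generalized polymatroid, greedy algorithm, Horn's problem, hive.

## 1 Introduction

Many problems of discrete optimization, weighted matroid intersection among them, ask for the minimum of a sum of two functions, each of which could be minimized greedily. The greedy method fails for the sum. One may still ask how much the two greedy solutions reveal about it.

Murota and Shioura [14] introduced a general class of greedily solvable functions. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ is *M-convex on a generalized polymatroid*, or *M♮-convex*, if $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is nonempty and

**(MG-EXC)** $\forall x,y\in\operatorname{dom}f,\ \forall u\in\operatorname{supp}^+(x-y)$,
$$f(x)+f(y)\ge\min\Big[f(x-\chi_u)+f(y+\chi_u),\ \min_{v\in\operatorname{supp}^-(x-y)}\{f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v)\}\Big].$$

Here $\chi$ denotes a characteristic vector, and $\operatorname{supp}^{\pm}$ denote the positive and negative supports. The set $Q=\operatorname{dom}f$ is then the set of integral points of a generalized polymatroid (g-polymatroid). All domains in this paper are bounded, and subsets of $V$ are identified with their characteristic vectors.

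Let $Q_k=\{x\in Q\mid x(V)=k\}$, $a\le k\le b$, be the nonempty layers of $Q$, and assume $r=b-a\ge1$. For a function $f$ on $Q$, put $\alpha_k(f)=\min\{f(x)\mid x\in Q_k\}$ and define its *slope vector* by
$$\sigma(f)=\big(\alpha_{a+i}(f)-\alpha_{a+i-1}(f)\big)_{i=1}^{r}.$$
A *greedy chain* of $f$ is a sequence $x_a\le\dots\le x_b$ in which $x_k$ minimizes $f$ on $Q_k$. For an M♮-convex function, the augmenting algorithm of [14] finds a greedy chain, and $\sigma(f)$ is nondecreasing.

The sum of two M♮-convex functions need not have a greedy chain. Its slope vector is still nondecreasing, as is known from the theory of valuated matroid intersection [12, 13]. Our question is which vectors can occur.

The answer involves Horn's problem on the eigenvalues of a sum of Hermitian matrices, solved by Klyachko [9] and Knutson and Tao [10]; see [6]. We list spectra in nondecreasing order. An *eigenflag* of a Hermitian matrix is a chain of subspaces $E_1\subset\dots\subset E_n$, where $E_i$ is spanned by the first $i$ vectors of an orthonormal eigenbasis listed in this order.

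Fix two orderings $u_1,\dots,u_n$ and $v_1,\dots,v_n$ of $V$, and put $X_i=\{u_1,\dots,u_i\}$, $Y_j=\{v_1,\dots,v_j\}$. For nondecreasing $\lambda,\mu,\nu\in\mathbf R^n$, consider the following properties.

**(FUN)** There are M♮-convex functions $f,g$ with domain $\{0,1\}^V$ and with greedy chains $(X_i)$ and $(Y_j)$, respectively, such that $\sigma(f)=\lambda$, $\sigma(g)=\mu$ and $\sigma(f+g)=\nu$.

**(MAT)** There are Hermitian matrices $A,B$ with eigenflags $(E_i)$ and $(F_j)$, respectively, such that $A$, $B$, $A+B$ have spectra $\lambda,\mu,\nu$, and $\dim(E_i\cap F_j)\ge|X_i\cap Y_j|$ for all $i,j$.

**Theorem 1.1** (FUN) $\iff$ (MAT).

For opposite orderings the condition on the flags is vacuous. Hence Horn's inequalities describe exactly the triples $(\sigma(f),\sigma(g),\sigma(f+g))$ on the cube.

On other g-polymatroids Horn's inequalities may fail, and the second theorem measures by how much. Define two sets of triples.

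- $\mathcal S(Q)$ consists of the triples $(\sigma(f),\sigma(g),\sigma(f+g))$, where $f$ and $g$ are M♮-convex with domain $Q$.
- $\mathcal H_r(p,q)$ consists of the triples of spectra of $r\times r$ Hermitian matrices $A,B,C$ such that $C-A-B$ has at most $p$ positive and at most $q$ negative eigenvalues.

With $\|x\|=\sum_v|x(v)|$, put
$$d^+(Q)=\max\{\tfrac12\|x-y\| \mid x,y\in Q_b,\ \exists z\in Q:\ z\le x,\ z\le y\},$$
$$d^-(Q)=\max\{\tfrac12\|x-y\| \mid x,y\in Q_a,\ \exists z\in Q:\ z\ge x,\ z\ge y\}.$$

**Theorem 1.2** *Let $Q\subseteq\mathbf Z^V$ be a bounded g-polymatroid with $r+1\ge2$ layers.*

(i) *$\mathcal S(Q)\subseteq\mathcal H_r(p,q)$ if and only if $p\ge d^+(Q)$ and $q\ge d^-(Q)$.*

(ii) *$\mathcal S(Q)=\mathcal H_r(d^+(Q),d^-(Q))$ if $Q=\{X\subseteq V\mid a\le|X|\le b\}$, or if $Q$ is the family of independent sets of a matroid with two disjoint bases.*

For instance, the slope vectors on any box in $\mathbf Z^V$ obey all of Horn's inequalities. On any bounded $Q$ they obey the shifted Weyl inequalities $\nu_{i+j-1+d^-(Q)}\ge\lambda_i+\mu_j$, whenever the index is at most $r$. Minimal systems of inequalities for $\mathcal H_r(p,0)$ are given by Fulton [7] and Buch [4].

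Horn's inequalities were known for two special kinds of M♮-convex functions. For those defined by polynomial matrices, they amount to the theorem of Green and Klein on invariant factors [6]. For those defined by planar networks, they were proved by Alekseev, Podkopaeva and Szenes [1], who also realized every Horn triple by such networks. This is the closest earlier work. Our function (1) below extends theirs, and our network is a variant of theirs.

The proofs use the hives of Knutson and Tao. Related constructions of hives are due to Speyer [17] and Kamnitzer [8], and the discrete concavity of hives is discussed by Danilov and Koshevoy [5] and Brändén [2]. The faces of the hive cone that we meet were introduced by Kushwaha, Raghavan and Viswanath [11] to count multiplicities in Kostant–Kumar modules. Naito and Sagaki [15] have a similar condition for Mirković–Vilonen polytopes.

The new points here are necessity for arbitrary M♮-convex functions, which need not come from matrices or networks, the exact role of the greedy chains, and the dependence on $Q$. The passage from hives to (MAT) is a consequence of [11] and the theory of moment polytopes, and is placed in the Appendix.

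Section 2 gives examples. Section 3 relates layers and greedy chains to hives. Section 4 proves Theorem 1.2, and Section 5 records the limits of the results.

## 2 Examples of Slope Vectors

**Example 2.1 (Linear functions)** The slope vector of a linear function on the cube is the sorted list of its coefficients. Pairs of linear functions thus correspond to commuting matrices $A,B$.

**Example 2.2 (Two elements)** Let $V=\{1,2\}$ and $0\le c\le1$. On $\emptyset,\{1\},\{2\},V$, let $f$ take the values $0,0,c,1$, and let $g$ take the values $0,1,0,1$. Then $\sigma(f)=\sigma(g)=(0,1)$ and $\sigma(f+g)=(c,2-c)$. These are the spectra of sums of two rank-one projections in $\mathbf C^2$.

**Example 2.3 (Polynomial matrices)** For nonsingular $n\times n$ polynomial matrices $A(t),B(t)$, the functions
$$f(J)=-\max_I\deg\det A[I,J],\qquad g(J)=-\max_K\deg\det B[J,K]$$
are M♮-convex [14, Example 2.4]. Up to sign, their slopes are the exponents of the Smith–McMillan forms at infinity. By the Cauchy–Binet formula, the slopes of $f+g$ play the same role for $A\,\mathrm{diag}(z_1,\dots,z_n)\,B$, where the $z_i$ are independent indeterminates.

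**Example 2.4 (Polymatroids)** If $Q$ is a polymatroid, then $d^-(Q)=0$, and $2d^+(Q)$ is the largest distance between two bases. For $Q=\{\emptyset,\{1\},\{2\}\}$, the functions $f(x)=x(1)$ and $g(x)=x(2)$ have slope $0$, while $f+g$ has slope $1$. Thus even the trace identity can fail.

## 3 Layer Structure and Hives

Recall that $f$ is M♮-convex exactly when its lift to the points $(x,-x(V))$ is M-convex. M-convexity means that (MG-EXC) holds with the term $f(x-\chi_u)+f(y+\chi_u)$ omitted. We use three known facts about an M♮-convex function $f$.

**(F1)** If $x$ minimizes $f$ on $Q_k$ and $k<b$, then some $x+\chi_v$ minimizes $f$ on $Q_{k+1}$ [14, Theorem 3.3].

**(F2)** If $x,y\in Q$ and $x(V)<y(V)$, then $f(x)+f(y)\ge f(x+\chi_v)+f(y-\chi_v)$ for some $v$ [14, Lemma 4.3].

**(F3)** The following operations preserve M-convexity and M♮-convexity, provided the domain stays nonempty [13, Section 6.4]: translation, negation of the argument, addition of a separable convex function, restriction to a box, infimal convolution, and aggregation. Aggregation replaces a group of variables by their sum and takes the minimum.

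### 3.1 The hive of two functions

Divide the triangle $\{(i,j)\mid 0\le j\le i\le r\}$ into *cells* $[i,j]$, $1\le j\le i\le r$. For $j<i$, the cell $[i,j]$ is the unit square with upper right corner $(i,j)$. The cell $[i,i]$ is the triangle with vertices $(i-1,i-1)$, $(i,i-1)$, $(i,i)$. By a *side* we always mean a horizontal or vertical side of a cell.

For a real function $h$ on the integral points of the triangle, put
$$N(i,j)=h(i,j)-h(i-1,j-1)\qquad(1\le j\le i\le r),$$
$$\rho(i,j)=h(i-1,j)+h(i,j-1)-h(i-1,j-1)-h(i,j)\qquad(1\le j<i\le r).$$
We call $h$ a *hive* if $\rho\ge0$ and $N$ is nondecreasing in each argument. This is the negative of a hive in the usual sense. A square is *flat* if $\rho$ vanishes on it. The *boundary* of $h$ is the triple of nondecreasing vectors
$$\big(h(i,0)-h(i-1,0)\big)_i,\qquad\big(h(r,j)-h(r,j-1)\big)_j,\qquad\big(N(k,k)\big)_k.$$
The theorem of Knutson and Tao ([10]; see also [1, Theorem 1]) states that the boundaries of hives form the set $\mathcal H_r(0,0)$.

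**Lemma 3.1** *If $f$ and $g$ are M♮-convex with the same bounded domain $Q$, then*
$$h(i,j)=\min\{f(x)+g(y)\mid x\in Q_{a+i},\ y\in Q_{a+j},\ y\le x\}\qquad(1)$$
*is a hive, and $h(k,k)=\alpha_{a+k}(f+g)$.*

**Proof.** A greedy chain of $f$ shows that $h$ is finite. For $i=j$ the constraint forces $x=y$. Define
$$\Phi(z;i,j)=\min\{f(x)+g(y)\mid x\in Q_{a+i},\ y\in Q_{a+j},\ x-y=z\}$$
for $z\ge0$, and $\Phi=+\infty$ otherwise. As a function of $(z,-i,j)$, it is obtained by convolving the lifts of $f(x)$ and $g(-x)$, each with its own new coordinate, and then translating and restricting to $z\ge0$. Hence it is M-convex by (F3). Aggregating $z$, we see that $h$ is an M-convex function of $(i-j,-i,j)$.

Consider the three pairs of points
$$\{(i-1,j),(i,j-1)\},\qquad\{(i-1,j-1),(i+1,j)\},\qquad\{(i-1,j-1),(i,j+1)\}.$$
In the coordinates $(i-j,-i,j)$, each pair differs by a permutation of $\pm(2,-1,-1)$, so an exchange has only one possible outcome. The resulting inequalities are $\rho(i,j)\ge0$, $N(i,j)\le N(i+1,j)$ and $N(i,j)\le N(i,j+1)$, respectively. ■

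### 3.2 Greedy chains and flat squares

Now let $Q=\{0,1\}^V$, so that $r=n$. Define the permutation $w$ by $u_i=v_{w(i)}$.

A set $\Pi$ of squares determines $n$ *pipes*, as in the usual notion of a pipe dream:

- in a square of $\Pi$, join bottom to top and left to right;
- in any other square, join bottom to right and left to top;
- in a triangle, join bottom to right.

We say that $\Pi$ *induces* $w$ if, for each $i$, the pipe entering at the bottom of $[i,1]$ leaves at the right side of $[n,w(i)]$.

**(HIVE)** There are a hive with boundary $(\lambda,\mu,\nu)$ and a set of its flat squares that induces $w$.

**Theorem 3.2** (FUN) $\iff$ (HIVE). *When these hold, one can take $g(X)=\sum_{v_j\in X}\mu_j$.*

Together with Theorem A.1 of the Appendix, this proves Theorem 1.1. We treat the two implications separately.

**Lemma 3.3** (FUN) $\implies$ (HIVE).

**Proof.** The hive (1) has the required boundary, since $h(i,0)=\alpha_i(f)+g(\emptyset)$ and $h(n,j)=f(V)+\alpha_j(g)$. It remains to find the flat squares.

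We may assume that distinct pairs $(X,Y)$ have distinct values $f(X)+g(Y)$. Indeed, take linear functions $c,c'$ with $c(u_1)<\dots<c(u_n)$ and $c'(v_1)<\dots<c'(v_n)$, whose $2n$ coefficients are linearly independent over $\mathbf Q$. For all small $\varepsilon>0$, the functions $f+\varepsilon c$ and $g+\varepsilon c'$ satisfy the assumption and keep the given greedy chains. Their hives tend to $h$. If the lemma holds for them, one set $\Pi$ serves for a sequence $\varepsilon\to0$, and its squares are flat in the limit.

Let $(X,Y)$ be the unique minimizer in (1), and put $Z(i,j)=X-Y$. Thus $|Z(i,j)|=i-j$, and
$$Z(i,0)=X_i,\qquad Z(n,j)=V-Y_j.\qquad(2)$$
For fixed $j$, the function $z\mapsto\Phi(z;z(V)+j,j)$ is M♮-convex, and the sets $Z(i,j)$ are its unique layer minimizers. Hence $Z(i-1,j)\subset Z(i,j)$ by (F1). Fixing $i$ gives $Z(i,j)\subset Z(i,j-1)$ in the same way. Label each side with the one element by which the sets at its ends differ.

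Consider a square $[i,j]$ with bottom label $u$ and right label $v$, and put $W=Z(i,j-1)$. Then $Z(i-1,j-1)=W-u$ and $Z(i,j)=W-v$, and both sets contain $Z(i-1,j)$. There are two cases.

- If $u=v$, the left and top sides have the same label.
- If $u\ne v$, then $Z(i-1,j)=W-u-v$, so the top label is $u$ and the left label is $v$.

Let $\Pi$ be the set of squares of the second kind. The two sides of a triangle have the same label. Thus labels are constant along the pipes of $\Pi$, and (2) shows that $\Pi$ induces $w$.

**Claim** *Every square of $\Pi$ is flat.*

*Proof of Claim.* Apply the exchange axiom of $\Phi$ to the points $(W-u;i-1,j-1)$ and $(W-v;i,j)$ at the coordinate $v$. The negative support of their difference consists of $u$ and the last coordinate. Hence $h(i-1,j-1)+h(i,j)$ is at least one of
$$\Phi(W-v;i-1,j-1)+\Phi(W-u;i,j),\qquad\Phi(W-u-v;i-1,j)+\Phi(W;i,j-1).$$
The first alternative contradicts the uniqueness of the minimizers. The second gives $\rho(i,j)\le0$, and so $\rho(i,j)=0$. ■

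**Lemma 3.4** (HIVE) $\implies$ (FUN), *with $g(X)=\sum_{v_j\in X}\mu_j$.*

**Proof.** Let $h$ be the hive and $\Pi$ the set of flat squares given by (HIVE). We build an acyclic network whose vertices are the sides.

In each square, draw an arc from each of the bottom and left sides to each of the top and right sides. The two straight arcs cost $\rho(i,j)$, and the two turning arcs cost $0$. In each triangle, draw an arc of cost $0$ from bottom to right. The bottom of $[i,1]$ is a source, whose use costs $\lambda_i$. The right side of $[n,j]$ is a sink, which we identify with $v_j$.

Let $f(X)$ be the least cost of $|X|$ vertex-disjoint paths from the sources to $X$. The pipes of $\Pi$ show that $f$ is finite on the cube. After each vertex is replaced by an arc of capacity one, $f$ is a minimum cost flow function. It is therefore M♮-convex [14, Example 2.2].

Since $\rho\ge0$, we have $f(X)\ge\lambda_1+\dots+\lambda_{|X|}$. The first $i$ pipes of $\Pi$ use only arcs of cost zero and end in $X_i$. Hence $\sigma(f)=\lambda$, and $(X_i)$ is a greedy chain of $f$. Clearly $\sigma(g)=\mu$, and $(Y_j)$ is a greedy chain of $g$. It remains to compute $\alpha_k(f+g)$ for $1\le k\le n$.

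Let $\delta(e)$ be the increment of $h$ along a side $e$, taken rightwards or upwards. In every cell, for the sides that are present,
$$N=\delta(\text{bottom})+\delta(\text{right})=\delta(\text{left})+\delta(\text{top}),\qquad\rho=\delta(\text{bottom})-\delta(\text{top})=\delta(\text{left})-\delta(\text{right}).\qquad(3)$$

**Claim 1** $\alpha_k(f+g)\le\nu_1+\dots+\nu_k$.

*Proof of Claim.* Start at the first $k$ sources and turn in every cell $[i,j]$ with $i\le k$. These disjoint paths reach the right sides of $[k,1],\dots,[k,k]$. Continue straight to the sinks. By (3), the straight part in row $j$ costs $h(k,j)-h(k,j-1)-\mu_j$. Hence
$$(f+g)(Y_k)\le\lambda_1+\dots+\lambda_k+h(k,k)-h(k,0)=\nu_1+\dots+\nu_k.$$

**Claim 2** $\alpha_k(f+g)\ge\nu_1+\dots+\nu_k$.

*Proof of Claim.* Consider a path from the $i$th source to $v_j$. Let $\omega$ be the sum of $\lambda_i$, $\mu_j$ and the costs of its arcs. The path visits cells $c_1,\dots,c_m$, and each step between cells goes right or up. Write $\Delta N\ge0$ for the increment of $N$ in a step.

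For a side $e$ of a cell $c$, put $\pi(e,c)=\delta(e)$ if $e$ is horizontal, and $\pi(e,c)=N(c)-\delta(e)$ if $e$ is vertical. By (3), $\pi$ changes by $0$ along a turning arc, by $\rho$ from left to right, and by $-\rho$ from bottom to top. So each arc costs at least the change of $\pi$ along it.

When the path passes to the next cell, $\pi$ is unchanged in an upward step and increases by $\Delta N$ in a rightward step. It starts at $\lambda_i$ and ends at $N(c_m)-\mu_j$. Therefore
$$\omega\ge N(c_m)-\sum_{\text{right}}\Delta N=N(c_1)+\sum_{\text{up}}\Delta N.$$
Put $\theta=\nu_k$ and $\bar N=\min\{N,\theta\}$. Since $\bar N\le N$ and $0\le\Delta\bar N\le\Delta N$, we obtain
$$\omega\ge\bar N(c_1)+\sum_{\text{up}}\Delta\bar N=\bar N(c_m)-\sum_{\text{right}}\Delta\bar N.\qquad(4)$$

Assign to the right side of each cell $[i,j]$ the nonnegative toll $\bar N(i+1,j)-\bar N(i,j)$, where $\bar N(n+1,j)=\theta$. Then (4) says that $\omega$ is at least $\theta$ minus the tolls on the path. The tolls in row $j$ add up to $\theta-\min\{\nu_j,\theta\}$. Hence the values $\omega$ of $k$ vertex-disjoint paths add up to at least
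$$k\theta-\sum_{j\le k}(\theta-\nu_j)=\nu_1+\dots+\nu_k.$$

The two claims give $\sigma(f+g)=\nu$. ■

## 4 Slope Vectors on G-polymatroids

This section proves Theorem 1.2. We write $d^\pm=d^\pm(Q)$. By (F2), every point of $Q$ lies above a point of $Q_a$ and below a point of $Q_b$. By (MG-EXC), if $z\le x$ are in $Q$, then $Q$ contains the integral box $[z,x]$.

The *reflection* $x\mapsto-x$ interchanges $d^+$ and $d^-$. It turns a slope vector $\lambda$ into $(-\lambda_r,\dots,-\lambda_1)$.

Let $f,g$ be M♮-convex with domain $Q$, and put $(\lambda,\mu,\nu)=(\sigma(f),\sigma(g),\sigma(f+g))$. The boundary of the hive (1) has the form $(\lambda',\mu',\nu)$. We compare $\lambda',\mu'$ with $\lambda,\mu$.

**Lemma 4.1** *We have $\mu_j\le\mu'_j\le\mu_{j+d^+}$ and $\lambda_{j-d^-}\le\lambda'_j\le\lambda_j$, where any inequality with an index outside $\{1,\dots,r\}$ is omitted.*

**Proof.** Applying (F2) to a point $y$ and to a minimizer of $g$ in an adjacent layer gives the following.

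(a) If $y\in Q_{a+j}$, then $g(y)-g(y-\chi_v)\ge\mu_j$ for some $v$.

(b) If $y\in Q_{a+j-1}$, then $g(y+\chi_v)-g(y)\le\mu_j$ for some $v$.

Let $(x,y)$ attain $h(r,j)$. By (a), $h(r,j-1)\le h(r,j)-\mu_j$, that is, $\mu_j\le\mu'_j$.

Next suppose $j+d^+\le r$, and let $(x,y)$ attain $h(r,j-1)$. Put $m=r-j+1\ge d^++1$. By (b), there is a chain $y=y_0\le\dots\le y_m\in Q_b$ with
$$y_t=y_{t-1}+\chi_{e_t},\qquad g(y_t)-g(y_{t-1})\le\mu_{j+t-1}.$$
Both $x$ and $y_m$ lie above $y$. Hence the number of steps $t$ with $y_t(e_t)>x(e_t)$ equals $\frac12\|y_m-x\|$, which is at most $d^+$. So some $t\le d^++1$ has $y_t(e_t)\le x(e_t)$, and then $y+\chi_{e_t}\le x$.

Since $\operatorname{supp}^-(y_t-y)=\emptyset$, (MG-EXC) for $y_t$, $y$ and $e_t$ gives
$$g(y+\chi_{e_t})-g(y)\le g(y_t)-g(y_{t-1})\le\mu_{j+d^+}.$$
The pair $(x,y+\chi_{e_t})$ is feasible for $h(r,j)$, and hence $\mu'_j\le\mu_{j+d^+}$.

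The hive of the reflected pair $(g(-\,\cdot),f(-\,\cdot))$ is $(i,j)\mapsto h(r-j,r-i)$. Applying the inequalities just proved to that pair gives those for $\lambda'$. ■

**Lemma 4.2** *Let $0\le p\le r$, and let nondecreasing $\mu,\mu'\in\mathbf R^r$ satisfy $\mu_j\le\mu'_j\le\mu_{j+p}$, with the same convention on indices. Then every Hermitian matrix with spectrum $\mu'$ equals $B+D$, where $B$ has spectrum $\mu$ and $D$ is positive semidefinite of rank at most $p$.*

**Proof.** By unitary conjugation it suffices to exhibit one such matrix. The case $p=0$ is trivial. The case $p=1$ is the classical converse of rank-one interlacing [4, Lemma 2]. In general, apply that case to each residue class of indices modulo $p$ and take the direct sum. ■

**Proof of Theorem 1.2 (i).** By Lemma 3.1 and the theorem of Knutson and Tao, there are Hermitian matrices $A'$, $B'$ and $C=A'+B'$ with spectra $\lambda',\mu',\nu$. Apply Lemmas 4.1 and 4.2 to $B'$ and to $-A'$. We obtain $B'=B+D^+$ and $A'=A-D^-$, where $A,B$ have spectra $\lambda,\mu$, and $D^\pm$ is positive semidefinite of rank at most $d^\pm$. Thus $C-A-B=D^+-D^-$, which proves $\mathcal S(Q)\subseteq\mathcal H_r(d^+,d^-)$.

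Conversely, suppose $\mathcal S(Q)\subseteq\mathcal H_r(p,q)$. Let $x,y,z$ attain $d^+$, where we may take $z\in Q_a$. Let $f$ and $g$ be the $\ell_1$-distances to the boxes $[z,x]$ and $[z,y]$, restricted to $Q$. They are M♮-convex by (F3). Each box meets every layer, so $\sigma(f)=\sigma(g)=0$.

The function $f+g$ is nonnegative and vanishes exactly on $[z,x\wedge y]$. This box meets the layers $a,\dots,b-d^+$ and no others. Hence the nondecreasing vector $\sigma(f+g)$ has $d^+$ positive entries. Any matrices representing this triple have $A=B=0$, so $p\ge d^+$. Reflection gives $q\ge d^-$. ■

For part (ii) we need one more lemma. Let $\mathcal W_r(p,q)$ be obtained from $\mathcal H_{r+p+q}(0,0)$ by deleting the first $q$ and the last $p$ entries of each of the three vectors. It is a linear image of the polyhedral cone of hives, and is therefore closed.

**Lemma 4.3** $\mathcal H_r(p,q)\subseteq\mathcal W_r(p,q)$ *for all $r\ge1$ and $p,q\ge0$.*

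**Proof.** We use induction on $p+q$, the case $p=q=0$ being trivial. Negating the matrices if necessary, assume $p\ge1$. Write $C-A-B=D+cc^*$, where $c$ is a vector, possibly zero, and $D$ has at most $p-1$ positive and at most $q$ negative eigenvalues.

For a Hermitian matrix $K$ and $t>0$, put
$$K[c,t]=\begin{pmatrix}K+cc^*&\sqrt t\,c\\ \sqrt t\,c^*&t\end{pmatrix}.$$
Its characteristic polynomial is
$$\det(K[c,t]-sI)=(t-s)\det\Big(K-sI-\frac{s}{t-s}\,cc^*\Big).$$
As $t\to\infty$, its largest eigenvalue therefore tends to $+\infty$, and the other $r$ tend to the eigenvalues of $K$.

Direct computation gives
$$C[c,2t]-A[0,t]-B[\sqrt2\,c,t]=D\oplus0.$$
By induction, the spectra of these three matrices form a triple in $\mathcal W_{r+1}(p-1,q)$. Deleting the last entries gives a triple in $\mathcal W_r(p,q)$. Now let $t\to\infty$. ■

**Proof of Theorem 1.2 (ii).** By (i), it suffices to realize each $(\lambda,\mu,\nu)\in\mathcal H_r(d^+,d^-)$.

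CASE 1: $Q=\{X\subseteq V\mid a\le|X|\le b\}$, with $|V|=n$.

Here $d^+=\min\{r,n-b\}$ and $d^-=\min\{r,a\}$. By Lemma 4.3, the triple consists of the entries $a+1,\dots,b$ of a triple in $\mathcal H_n(0,0)$. The latter is the boundary of a hive. Lemma 3.4, with $\Pi=\emptyset$ and opposite orderings, realizes it on the cube. Restrict the two functions to $Q$. This restricts their lifts to a box, so it preserves M♮-convexity.

CASE 2: $Q$ consists of the independent sets of a matroid with disjoint bases $R=\{v_1,\dots,v_r\}$ and $R'$.

Here $d^+=r$ and $d^-=0$, so $C=A+B+D$ with $D$ positive semidefinite. The spectrum $\mu'$ of $B+D$ satisfies $\mu'\ge\mu$ entrywise, and $(\lambda,\mu',\nu)\in\mathcal H_r(0,0)$. Let $\ell,\ell'$ be the linear functions on $\{0,1\}^R$ with coefficients $\mu_j,\mu'_j$ at $v_j$. Lemma 3.4 gives an M♮-convex function $f_0$ on $\{0,1\}^R$ with $\sigma(f_0)=\lambda$ and $\sigma(f_0+\ell')=\nu$.

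For an M♮-convex function $\varphi$ on $\{0,1\}^R$, define
$$\hat\varphi(X)=\min\{\varphi(Y)\mid Y\subseteq R,\ \chi_X+\chi_{R-Y}\text{ is the characteristic vector of a base}\}.$$
This is the convolution of $\varphi$ with a translate of the indicator function of the bases, restricted to nonnegative vectors. Hence it is M♮-convex. Its domain is $Q$, since every independent set extends to a base by elements of $R$. Feasible pairs have $|X|=|Y|$, and $X\subseteq R$ forces $Y=X$. So $\hat\varphi$ extends $\varphi$ and has the same layer minima.

For a large number $t$, put
$$f(X)=\hat f_0(X)+t\,|X-R|,\qquad g(X)=\hat\ell(X)+(\ell'-\ell)(X\cap R).$$
Clearly $\sigma(f)=\lambda$. We have $g\ge\hat\ell$. On the other hand, for each $Y\subseteq R$, the set $R-Y$ extends to a base by some $X\subseteq R'$, and then $g(X)\le\ell(Y)$. Hence $\sigma(g)=\mu$.

Finally, for large $t$, the layer minimizers of $f+g$ are subsets of $R$, where $f+g=f_0+\ell'$. Hence $\sigma(f+g)=\nu$. ■

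## 5 Concluding Remarks

**Remark 5.1** Equality in Theorem 1.2 (ii) does not hold for every $Q$. If $|V|=1$, then $\nu=\lambda+\mu$ always.

Equality can also fail for a matroid. Let $Q$ consist of the subsets of $\{1,1',2\}$ that do not contain both $1$ and $1'$. Then $(d^+,d^-)=(1,0)$. The triple $\lambda=\mu=(0,2)$, $\nu=(3,3)$ lies in $\mathcal H_2(1,0)$: let $A$, $B$ and $C-A-B$ be twice the projections onto three lines at mutual angles of $60^\circ$.

Suppose that $f,g$ realize this triple, with $f(\emptyset)=g(\emptyset)=0$. By (MG-EXC), the number $f(\{e,2\})-f(\{e\})-f(\{2\})$ is nonnegative and is the same for $e=1$ and $e=1'$. The same holds for $g$. Now $\nu=(3,3)$ forces both numbers to vanish, and forces $(f+g)(\{2\})=3$. But then $f$ and $g$ are linear, so $f(\{2\}),g(\{2\})\in\{0,2\}$, a contradiction.

We do not have an exact description of $\mathcal S(Q)$ for general $Q$.

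**Remark 5.2** The correspondence with Hermitian matrices fails for three summands, even on the cube. Let $V=\{0,1,2,3\}$ and $f_t(x)=|x(0)+x(t)-1|$ for $t=1,2,3$, and then add $2\max\{0,x(V)-2\}$ to $f_1$. These functions are laminar convex, hence M♮-convex [13, Section 6.3].

Their slope vectors are $\lambda=(-1,0,2,3)$ and $\mu=\kappa=(-1,0,0,1)$. Their sum has layer minima $3,0,1,2,7$, so $\nu=(-3,1,1,5)$. This violates the Lidskii–Wielandt inequality for a sum of three Hermitian matrices,
$$\nu_1+\nu_3\ge(\lambda_1+\lambda_3)+(\mu_1+\mu_2)+(\kappa_1+\kappa_2).$$

**Remark 5.3** Both constructions in Theorem 3.2 preserve integrality. Hence (FUN) holds with integer-valued functions if and only if (HIVE) holds with an integral hive. In particular, if $-\lambda,-\mu,-\nu$ are partitions, then integer-valued functions on the cube realize $(\lambda,\mu,\nu)$, for some pair of greedy chains, exactly when the Littlewood–Richardson coefficient $c_{-\lambda,-\mu}^{-\nu}$ is nonzero [10].

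## Appendix: Proofs

### A Flat Squares and Eigenflags

**Theorem A.1** (HIVE) $\iff$ (MAT).

In this appendix we negate $\lambda,\mu,\nu,h,A,B$, so that spectra are nonincreasing and hives have their usual sign. Flags and flat squares are unaffected.

For a partition $\lambda$, let $V_\lambda$ be the irreducible $GL_n(\mathbf C)$-module with highest weight vector $\xi_\lambda$. For partitions $\lambda,\mu$ and a permutation $\tau$, the *Kostant–Kumar module* $K(\lambda,\tau,\mu)$ is the submodule of $V_\lambda\otimes V_\mu$ generated by $\xi_\lambda\otimes\tau\xi_\mu$.

Let $s_i$ be the transposition $(i,i+1)$, and let $w_0$ be the order-reversing permutation. For a set $\Pi$ of squares, let $s(\Pi)$ be the product of the $s_{i-j}$ over $[i,j]\in\Pi$, taken in lexicographic order. We use two known results.

**Theorem A.2** (Kushwaha, Raghavan and Viswanath [11, Theorem 4]) *For partitions $\lambda,\mu,\nu$ with at most $n$ parts, the multiplicity of $V_\nu$ in $K(\lambda,\tau,\mu)$ is the number of integral hives with $h(0,0)=0$ and boundary $(\lambda,\mu,\nu)$ that have a set $\Pi$ of flat squares for which $s(\Pi)$ is a reduced expression of $\tau w_0$.*

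**Theorem A.3** (Mumford [16, Appendix], Brion [3]) *Let $W$ be a finite-dimensional rational $GL_n(\mathbf C)$-module with a unitarily invariant inner product, and let $Z\subseteq\mathbf P(W)$ be an irreducible closed invariant subvariety. Then the ordered spectra of the Hermitian matrices in the image of $Z$ under the moment map form a rational polytope. A rational point $\nu$ lies in this polytope if and only if $V_{k\nu}$ occurs in the span of $\{z^{\otimes k}\mid[z]\in Z\}$ for some $k\ge1$.*

**Proof of Theorem A.1.** Put $\tau=w^{-1}$. We first translate the condition on pipes.

Give the bottom and right sides of $[i,j]$ the level $i-j+1$, and give its left and top sides the level $i-j$. Pass through the cells in lexicographic order. The levels of the pipes change only at a square $[i,j]\in\Pi$, where $s_{i-j}$ acts on them. The $i$th pipe starts at level $i$, and the right side of $[n,j]$ has level $w_0(j)$. Hence $\Pi$ induces $w$ if and only if $s(\Pi)^{-1}=w_0w$, that is, $s(\Pi)=\tau w_0$. Every word contains a reduced subword with the same product, so we may require the expression to be reduced.

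Next, identify $u_1,\dots,u_n$ with the standard basis of $\mathbf C^n$. The chain $(X_i)$ then spans the standard flag, and $(Y_j)$ spans its image under $\tau$. Let $\Omega$ be the set of pairs of complete flags with $\dim(E_i\cap F_j)\ge|X_i\cap Y_j|$ for all $i,j$. By the usual description of Schubert varieties, $\Omega$ is the closure of the $GL_n$-orbit of this pair of coordinate flags.

Both (HIVE) and (MAT) are invariant under positive scaling, and under adding constants $s$, $t$, $s+t$ to the entries of $\lambda,\mu,\nu$. If $\lambda$ and $\mu$ are rational, we may thus assume that they are partitions.

Map each pair of flags to the tensor product of the corresponding highest weight lines in $V_\lambda$ and $V_\mu$. The image $Z$ of $\Omega$ is the closure of the orbit of $[\xi_\lambda\otimes\tau\xi_\mu]$. The moment map sends the image of $(E,F)$ to $A+B$, where $A,B$ have spectra $\lambda,\mu$ and eigenflags $E,F$. The span of $\{z^{\otimes k}\mid[z]\in Z\}$ is generated by $\xi_\lambda^{\otimes k}\otimes(\tau\xi_\mu)^{\otimes k}$, so it is isomorphic to $K(k\lambda,\tau,k\mu)$.

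By Theorems A.2 and A.3, a rational triple satisfies (MAT) if and only if a positive multiple of it satisfies (HIVE) with an integral hive. For each $\Pi$, the conditions on the hive form a rational linear system. Hence (MAT) and (HIVE) agree on rational triples.

It remains to pass to real triples. The triples satisfying (HIVE) form a finite union of rational polyhedral cones, which is the closure of its rational points. The triples satisfying (MAT) form a closed set, because $\Omega$ is compact. Rational points are dense in this set too: first make $\lambda,\mu$ rational while keeping the flags, and then use the rationality of the polytope in Theorem A.3. The two sets therefore coincide. ■
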